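\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,natbib,enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathbb E}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\err}{\mathrm{err}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\CC}{\mathrm{CC}^{\to}_{\det}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\title{Optimal Selection Complexity of Universal Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
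We ask how many members of a class $\F\subseteq\{0,1\}^{\X}$ must be evaluated on an input $X\sim D$ before every other member can be predicted with error at most $\eps$.
Hu, Jayant, Li, Okoroafor, and Shetty placed the worst-case answer between $\Omega(d^*/\eps)$ and $O((d^*/\eps)\log(1/\eps))$, where $d^*$ is the dual VC dimension, and asked whether the logarithm is needed.
We show that $O(d^*/\eps)$ members always suffice.
Their labels give a deterministic universal representation of $d^*\log(1/\eps)+O(d^*)$ bits, which is worst-case optimal up to the additive term, even against public-coin protocols.
The prefixes of one sequence of functions attain these bounds at all accuracies.
The main ingredient is a direct-sum inequality for leave-one-out prediction, which we prove by repeatedly resampling the input.
We also show that the earlier greedy algorithm can select $\Omega((d^*/\eps)\log(1/\eps))$ functions, so a better analysis of it could not give our bound.
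\end{abstract}

{\small\noindent\textbf{Keywords:} feature selection, dual VC dimension, universal representations}

\section{Introduction}

A large family of tests is often so redundant that the outcomes of a few of them nearly determine the rest.
It is useful to choose those few in advance, as in the following two settings.

\begin{itemize}[leftmargin=1.5em]
\item \emph{Selecting features.}
A library offers many binary features, each costly to compute.
We would like to compute a small fixed subset and impute any other feature on request.
\item \emph{Storing an input.}
We would like to keep a short record of an input that later answers any query from a known family.
The answers to a few well-chosen queries form such a record, and fewer queries leave fewer possible records to distinguish.
\end{itemize}

\citet{hu2026} formalize both settings as follows.
Fix a distribution $D$ on a domain $\X$ and a class $\F$ of measurable functions $\X\to\{0,1\}$.
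A \emph{universal representation} of length $b$ and error $\eps$ is a pair of deterministic maps $\mathsf{Enc}:\X\to\{0,1\}^b$ and $\mathsf{Dec}:\{0,1\}^b\times\F\to\{0,1\}$, the first measurable, such that
\[
 \sup_{f\in\F}\ \Pr_{X\sim D}\bigl[\mathsf{Dec}(\mathsf{Enc}(X),f)\ne f(X)\bigr]\le\eps .
\]
The smallest possible length is denoted $\CC(\F,D,\eps)$.
The representation is \emph{generated} by $g_1,\ldots,g_t\in\F$ when $\mathsf{Enc}(x)$ is a function of $(g_1(x),\ldots,g_t(x))$.
The smallest $t$ that permits error $\eps$ is the \emph{selection complexity} $\sel_\eps(\F,D)$.
Their main theorem bounds both quantities through the dual VC dimension $d^*$ of $\F$.

\begin{proposition}[\citealp{hu2026}, Theorems 1.1 and 4.1]\label{prop:prior}
Let $1\le d^*<\infty$ and $0<\eps\le1/4$.
Under any $D$, fewer than $(4d^*/\eps)\log(1/\eps)$ members of $\F$ generate a universal representation with error $\eps$ and length at most
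\[
 d^*\log\frac1\eps+d^*\log\log\frac1\eps+O(d^*).
\]
\end{proposition}

Their lower bounds are $\Omega(d^*/\eps)$ functions and $d^*\log(1/\eps)-O(d^*)$ bits.
They pose the logarithmic gap in the number of functions as an open question.

\subsection{Our Contributions}

We close this gap, and with it the $d^*\log\log(1/\eps)$ gap in the length.
Write $\err_{(g_1,\ldots,g_t)}(f)$ for the least error with which $f(X)$ can be predicted from $g_1(X),\ldots,g_t(X)$.

\begin{theorem}[Optimal selection]\label{thm:main}
There is an absolute constant $C$ with the following property.
For every class $\F$ of measurable binary functions with dual VC dimension $1\le d^*<\infty$ and every distribution $D$, there is a sequence $g_1,g_2,\ldots\in\F$ such that
\[
 \sup_{f\in\F}\err_{(g_1,\ldots,g_t)}(f)\le\frac{Cd^*}{t}\qquad\text{for all }t\ge1 .
\]
In particular, for every $0<\eps\le1/4$, its first $\lceil Cd^*/\eps\rceil$ members generate a universal representation with error $\eps$ and length at most
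\[
 d^*\log\frac1\eps+O(d^*).
\]
\end{theorem}

The proof halves the error repeatedly.
Suppose the current decoder for $f$ is wrong on a set $E_f$ of mass at most $\eps$.
Such a set can carry about $\eps\ln(1/\eps)$ nats of entropy, and this costs the greedy argument of \citet{hu2026} a logarithm.
The loss disappears if the decoder can recognize a region of mass $O(\eps)$ that contains most of $E_f$.
Our task is therefore to \emph{localize} all the error sets at once.

We begin with the trivial regions, of mass $e^\Lambda\eps$ for $\Lambda=\ln(1/\eps)$.
Maximizing entropy over $n$ sets halves $\Lambda$, provided that a leave-one-out guarantee holds for lists of length $n$.
The dual VC dimension gives this guarantee with $n=O(d^*/\eps)$, but we cannot pay that much for each of the $\log\log(1/\eps)$ halvings.
The key step shows that the budget $n$ can be made much smaller when $\Lambda$ is large.
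We refine the representation at random.
If every outcome left some short list hard to predict, then the hard lists of $K$ independent outcomes would barely interfere, because each outcome localizes the lists of the others.
A resampling argument shows that their difficulties would add up, and the total would exceed what $d^*$ allows.
The resulting budgets form a convergent series.

\subsubsection{Additional Results}

\paragraph{A lower bound for greedy selection.}
The algorithm behind Proposition~\ref{prop:prior} can select $\Omega((d^*/\eps)\log(1/\eps))$ functions, even if it always takes a function of largest current error (Proposition~\ref{prop:greedy}).

\paragraph{Extensions.}
The improvement carries over to bounds in terms of dual growth and to real-valued classes under absolute loss (Section~\ref{sec:ext}).

\subsection{Related work}

\paragraph{Universal representations.}
The model, the question, and the matching lower bounds come from \citet{hu2026}.
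We also use two of their techniques.
Lemma~\ref{lem:finish} runs their comparison of entropy growth with the Sauer--Shelah bound inside small regions.
Lemma~\ref{lem:up} uses an entropy-maximizing list, as does their one-shot selection theorem.

\paragraph{Random lists and shared randomness.}
Let $Q$ be a distribution on a finite class $\F$.
The one-inclusion bound of \citet{hlw1994}, applied to the dual class, shows that $t$ functions drawn from $Q$ predict a fresh one with expected error at most $d^*/(t+1)$.
By minimax, some \emph{random} list of $t$ functions has this expected error on each fixed $f$.
Likewise, the packing bound of \citet{haussler1995} gives \emph{public-coin} representations of $d^*\log(1/\eps)+O(d^*)$ bits \citep[see][]{mwy2015,hu2026}.
Theorem~\ref{thm:main} attains both rates with one list that serves every $f$.

\paragraph{Rounding and reweighting.}
The reweighting method of \citet{cw1989} also turns a guarantee for an average set into one for all sets.
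It groups points freely, so it does not bound a number of generating functions.
The idea of sampling from successive minimax lotteries with geometrically decreasing budgets is taken from the work of \citet{jmw2020} on stable committees.
Their rounds discard satisfied voters, whereas ours reduce a leave-one-out budget.

\paragraph{Leave-one-out arguments.}
Comparing retained with omitted coordinates is a known way to bound leave-one-out error by a Rademacher average; see, for example, \citet{hs2026}.
Lemma~\ref{lem:walk} extends this idea to several lists, each with its own side information.

\section{Preliminaries}

\paragraph{Notation.}
We write $[n]=\{1,\ldots,n\}$ and use $\log$ for the base-two logarithm.
Entropy and mutual information are measured in nats and are always computed over $X\sim D$.
We identify a map $Z$ on $\X$ with the random variable $Z(X)$, and a set $B\subseteq\X$ with its indicator.
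For sets $B_1,\ldots,B_n$ and $R\subseteq[n]$, put $B_R=(B_i)_{i\in R}$ and $B_{-i}=B_{[n]\setminus i}$.
Lists may contain repetitions.

\subsection{The dual class}

A set of vectors $\mathcal V\subseteq\{0,1\}^N$ \emph{shatters} $S\subseteq[N]$ if its projection to $S$ is all of $\{0,1\}^S$.
Its VC dimension is the largest size of a shattered set.
The \emph{dual VC dimension} $d^*$ of $\F$ is the supremum, over finite lists $f_1,\ldots,f_N\in\F$, of the VC dimension of $\{(f_1(x),\ldots,f_N(x)):x\in\X\}$.

\begin{fact}[VC facts]\label{fact:vc}
Let $\mathcal V\subseteq\{0,1\}^N$ be nonempty with VC dimension at most $d$, where $d\ge1$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $|\mathcal V|\le(e(1+N/d))^d$.
\item There is an absolute constant $C_0\ge1$ such that, for any $\rho\in[0,1]$ and independent Bernoulli$(\rho)$ variables $\zeta_1,\ldots,\zeta_N$,
\[
 \E\max_{v\in\mathcal V}\sum_{i=1}^N(\zeta_i-\rho)v_i\le C_0\sqrt{dN}.
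\]
\item If $\F$ has finite dual VC dimension and $\eta>0$, then there is a finite $\F_0\subseteq\F$ such that every $f\in\F$ has some $f_0\in\F_0$ with $D(f\ne f_0)\le\eta$.
\end{enumerate}
\end{fact}

Item (i) follows from the Sauer--Shelah lemma \citep{sauer1972,shelah1972}.
With uniform signs in place of $\zeta_i-\rho$, item (ii) is Dudley's chaining bound \citep[see][Sections 3.2 and 4.3]{dl2001}.
To deduce our version, use Jensen's inequality to replace $\rho$ by an independent copy $\zeta_i'$ of $\zeta_i$, and condition on the set of indices with $\zeta_i\ne\zeta_i'$.
On that set the differences are independent uniform signs.
Item (iii) holds because $\F$ also has finite primal VC dimension \citep{assouad1983}, and hence finite packing numbers \citep{haussler1995}.

\subsection{Majority error}

The \emph{cells} of a finite-valued measurable map $Z$ are its nonempty level sets.
We call a union of cells a \emph{$Z$-region}.
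The best prediction of a binary function $f$ from $Z$ is its majority label on each cell, and the resulting error is
\[
 \err_Z(f)=\E\min\{p,1-p\},\qquad p=\Pr[f=1\mid Z].
\]
This error cannot increase when more information is adjoined to $Z$.
It also satisfies $\err_Z(f)\le\err_Z(f')+D(f\ne f')$.

\subsection{Entropy facts}

Let $h(p)$ be the binary entropy and $\kl(a\|b)$ the relative entropy between Bernoulli distributions.
We use the chain rule and the data-processing inequality freely \citep{ct2006}, together with the following.

\begin{fact}[Entropy facts]\label{fact:ent}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $\min\{p,1-p\}\le h(p)\le p\ln(e/p)\le Lp+e^{-L}$ for $p\in[0,1]$ and $L\ge0$.
\item $\kl(a\|b)\ge a\ln(a/b)-a+b\ge b/2-a$ for $a,b\in[0,1]$.
\item If $R_\rho\subseteq[n]$ contains each index independently with probability $\rho$, then
\[
 \int_0^1\sum_{i=1}^n\E_{R_\rho}\,I(B_i;W\mid Z,B_{R_\rho\setminus i})\,d\rho
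 =I(B_{[n]};W\mid Z)\le H(W\mid Z).
\]
\end{enumerate}
\end{fact}

The first inequality of (i) follows from concavity of $h$.
The remaining inequalities of (i) and (ii) follow from $y\ln(y/z)\ge y-z$, applied to $(y,z)=(1-p,1)$, $(p,e^{-L})$, $(1-a,1-b)$, and $(a,b/2)$.
Item (iii) is a form of the area theorem of coding theory \citep{akt2004}.
To verify it, give the indices independent uniform arrival times in $[0,1]$, apply the chain rule in order of arrival, and condition the term of index $i$ on its arrival time $\rho$.

\section{Error sets and their pieces}\label{sec:pieces}

Theorem~\ref{thm:main} will follow by iterating the next statement.

\begin{theorem}[Halving the error]\label{thm:halve}
There is an absolute constant $C_1$ for which the following holds.
Let $0<\eps\le1/2$, and let $Z_0$ be a finite-valued measurable map with $\err_{Z_0}(f)\le\eps$ for all $f\in\F$.
Then some list $\mathbf g$ of at most $C_1d^*/\eps$ members of $\F$ satisfies $\err_{(Z_0,\mathbf g)}(f)\le\eps/2$ for all $f\in\F$.
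\end{theorem}

This section sets up the proof and establishes its main inequality.
Section~\ref{sec:main} gives the construction.

\subsection{Reduction to a finite problem}\label{sec:setting}

Take $\F_0$ from Fact~\ref{fact:vc}(iii) with $\eta=\eps/4$.
It is enough to reach error $\eps/4$ on $\F_0$.
We may then replace $\X$ by the positive-mass cells of the map $(Z_0,(f)_{f\in\F_0})$.
Neither step increases the dual VC dimension.
Until Theorem~\ref{thm:halve} is proved, we therefore assume that $\F$ and $\X$ are finite, that every point has positive mass, and that the dual VC dimension is at most $d^*$.
Our target error is $\eps/4$.

Fix a majority decoder for each $f$ from $Z_0$, and let $E_f\subseteq\X$ be the set on which it is wrong.
Then $D(E_f)\le\eps$.
On a cell of $Z_0$, the indicator of $E_f$ equals either $f$ or $1-f$.
So $f$ and $E_f$ determine each other given $Z_0$.
Moreover, for every cell $P$ of $Z_0$ and every list $f_1,\ldots,f_N$,
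\begin{equation}\label{eq:cellvc}
 \bigl\{(\1_{E_{f_1}}(x),\ldots,\1_{E_{f_N}}(x)):x\in P\bigr\}\text{ has VC dimension at most }d^* .
\end{equation}

A \emph{refinement} is a map on $\X$ that determines $Z_0$.
A \emph{piece} is a subset of one of the sets $E_f$, so every piece has mass at most $\eps$.
For most of the proof we allow ourselves to adjoin arbitrary pieces to $Z_0$.
Lemma~\ref{lem:replace} replaces them by members of $\F$ at a constant-factor cost.

\subsection{Diffuse mass}

The following quantity is small when most of a set lies in a small region that the decoder can recognize.

\begin{definition}[Diffuse mass]
For a set $B$, a map $Z$, and $L\ge0$, the \emph{diffuse mass} of $B$ at level $L$ is
\begin{equation}\label{eq:diffuse}
 u_L(B\mid Z)=\E\min\bigl\{\Pr[B\mid Z],e^{-L}\bigr\}
 =\min_{V}\bigl\{D(B\setminus V)+e^{-L}D(V)\bigr\},
\end{equation}
where $V$ ranges over $Z$-regions.
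\end{definition}

The two expressions agree because the minimum can be taken cell by cell.
The second shows that $u_L(B\mid Z)\le D(B)$, and that adjoining information to $Z$ cannot increase $u_L$.
At a high level $L$, it takes a great deal of information to decrease it.

\begin{lemma}[Side information]\label{lem:side}
Let $B$ be a piece, let $Z,W$ be maps on $\X$, and let $\ell\ge0$ and $L\ge4(\ell+1)$. Then
\[
 u_L(B\mid Z)\le u_\ell(B\mid Z,W)+e^{-\ell}\eps+\frac4L\,I(B;W\mid Z).
\]
\end{lemma}

\begin{proof}
Put $p=\Pr[B\mid Z]$ and $q=\Pr[B\mid Z,W]$.
The $Z$-region $V=\{p>e^{-L/2}\}$ has mass at most $e^{L/2}\eps$ by Markov's inequality, so $e^{-L}D(V)\le e^{-\ell}\eps$.
With $S=\{p\le e^{-L/2},\ q>e^{-\ell}\}$, we have
\[
 D(B\setminus V)\le\E\bigl[q\1\{q\le e^{-\ell}\}\bigr]+\E[q\1_S]\le u_\ell(B\mid Z,W)+\E[q\1_S].
\]
On $S$, Fact~\ref{fact:ent}(ii) gives $\kl(q\|p)\ge q(L/2-\ell-1)\ge qL/4$.
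Since $I(B;W\mid Z)=\E\,\kl(q\|p)$ and relative entropy is nonnegative, $\E[q\1_S]\le(4/L)I(B;W\mid Z)$.
Now use $V$ in \eqref{eq:diffuse}.
\end{proof}

\subsection{A direct-sum inequality}

Consider $K$ lists of pieces, each with its own side information.
The next lemma says that if each list's side information nearly determines the \emph{other} lists, then the $K$ lists share a single allowance of dimension $d^*$.

\begin{lemma}[Resampling inequality]\label{lem:walk}
Let $Y_1,\ldots,Y_K$ be refinements and let $B_{j,i}$ be pieces, for $j\in[K]$ and $i\in[n]$.
Put $\Delta_{j,i}=\sum_{k\ne j}\err_{Y_k}(B_{j,i})$, and write $B_{j,R}=(B_{j,i})_{i\in R}$.
For every $0<\rho<1$ and $\ell\ge0$,
\[
 \rho(1-\rho)\sum_{j,i}\E_{R_\rho}\,u_\ell(B_{j,i}\mid Y_j,B_{j,R_\rho\setminus i})
 \le C_0\sqrt{d^*Kn\eps}+\frac14Kn\,e^{-\ell}\eps+\frac12\sum_{j,i}\Delta_{j,i}.
\]
\end{lemma}

\begin{proof}
For each $(j,i)$, fix one of the error sets $E_f$ that contains $B_{j,i}$ and call it $E_{j,i}$.
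Draw independent copies $R^1,\ldots,R^K$ of $R_\rho$, and independently draw $X_0\sim D$.
For $k=1,\ldots,K$, draw $X_k$ from $D$ conditioned on the cell of the map $(Y_k,B_{k,R^k})$ that contains $X_{k-1}$.
Given the sets $R^1,\ldots,R^K$, this is a Markov chain in which every $X_k$ has law $D$, and $X_{k-1},X_k$ are independent and identically distributed given their common cell.
We bound from both sides the expectation of
\[
 \Gamma=\sum_{j,i}\bigl(\1\{i\in R^j\}-\rho\bigr)\,\1\{X_0\in B_{j,i}\}\,\1\{X_K\in E_{j,i}\}.
\]

\emph{Upper bound.}
Condition on $X_0$, and let $N$ be the number of pairs $(j,i)$ with $X_0\in B_{j,i}$.
The variables $\1\{i\in R^j\}$ remain independent Bernoulli$(\rho)$.
The chain never leaves the $Z_0$-cell of $X_0$.
Replacing $X_K$ by the point of that cell that maximizes the sum, we get $\E[\Gamma\mid X_0]\le C_0\sqrt{d^*N}$ from \eqref{eq:cellvc} and Fact~\ref{fact:vc}(ii).
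Since $\E N\le Kn\eps$, Jensen's inequality gives
\begin{equation}\label{eq:gamma}
 \E\Gamma\le C_0\sqrt{d^*Kn\eps}.
\end{equation}

\emph{Lower bound.}
Fix $(j,i)$ and abbreviate $B=B_{j,i}$, $E=E_{j,i}$, and $\Delta=\Delta_{j,i}$.
Let $q_+$ and $q_-$ be the probabilities of the event $\{X_0\in B,\ X_K\notin E\}$ given $i\in R^j$ and given $i\notin R^j$, respectively.
The $(j,i)$ term of $\Gamma$ has expectation
\[
 \rho(1-\rho)\bigl(D(B)-q_+\bigr)-(1-\rho)\rho\bigl(D(B)-q_-\bigr)=\rho(1-\rho)(q_--q_+).
\]
To estimate $q_\pm$, fix $R^1,\ldots,R^K$ and put $p_k=\Pr[B\mid Y_k,B_{k,R^k}]$, viewed as a function on $\X$.
Step $k$ exits $B$ with probability $\E[p_k(1-p_k)]\le\err_{Y_k}(B)$, and it enters $B$ with the same probability.

If $i\in R^j$, step $j$ cannot exit $B$.
Since $B\subseteq E$, the event defining $q_+$ forces an exit at another step.
Hence $q_+\le\Delta$.

If $i\notin R^j$, we use instead that the chain enters $B$ before step $j$ with probability at most $\Delta$, so
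\[
 \Pr[X_0\in B,\ X_K\notin E]\ge\Pr[X_{j-1}\in B,\ X_K\notin E]-\Delta .
\]
By the Markov property, $\Pr[X_{j-1}\in B\mid X_j,\ldots,X_K]=p_j(X_j)$.
Therefore
\begin{align*}
 \Pr[X_{j-1}\in B,\ X_K\notin E]
 &\ge\E\bigl[\min\{p_j(X_j),e^{-\ell}\}\,\1\{X_K\notin E\}\bigr]\\
 &\ge u_\ell(B\mid Y_j,B_{j,R^j})-e^{-\ell}D(E),
\end{align*}
where the last line uses that $X_j$ and $X_K$ both have law $D$.
Given $i\notin R^j$, the set $R^j$ is distributed as $R_\rho\setminus i$.
Thus
\[
 q_--q_+\ge\E_{R_\rho}\,u_\ell(B\mid Y_j,B_{j,R_\rho\setminus i})-e^{-\ell}\eps-2\Delta .
\]
Multiply by $\rho(1-\rho)$, sum over $(j,i)$, and compare with \eqref{eq:gamma}, using $\rho(1-\rho)\le1/4$ on the two error terms.
\end{proof}

\section{A short list for every function}\label{sec:main}

We remain in the setting of Section~\ref{sec:setting}.
The construction maintains a refinement $Z$ and a \emph{system} $\A=(A_f)_{f\in\F}$ of sets $A_f\subseteq E_f$.
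Here $E_f\setminus A_f$ is the part of the error that we have given up on correcting.
To \emph{trim $\A$ by $\eta$} is to remove a subset of mass at most $\eta$ from each $A_f$.
A \emph{piece of $\A$} is a subset of some $A_f$.

\begin{definition}[Predictable and localized systems]
The pair $(Z,\A)$ is \emph{$(n,L,\delta)$-predictable} if every list $B_1,\ldots,B_n$ of pieces of $\A$ satisfies
\[
 \frac1n\sum_{i=1}^n u_L(B_i\mid Z,B_{-i})\le\delta\eps .
\]
It is \emph{$\Lambda$-localized} if every $A_f$ is contained in a $Z$-region of mass at most $e^\Lambda\eps$.
\end{definition}

We call $n$ the \emph{budget}.
Both properties are preserved when we adjoin pieces to $Z$ or trim $\A$.

\begin{lemma}[Initial budget]\label{lem:base}
If $n\eps\ge(18C_0/\delta)^2d^*$ and $e^{-L}\le\delta/2$, where $0<\delta\le1$, then $(Z_0,(E_f)_{f\in\F})$ is $(n,L,\delta)$-predictable.
\end{lemma}

\begin{proof}
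Apply Lemma~\ref{lem:walk} with $K=1$, $Y_1=Z_0$, $\rho=1/2$, and $\ell=L$.
Conditioning on all of $B_{-i}$ cannot increase the diffuse mass, so
\[
 \frac1n\sum_i u_L(B_i\mid Z_0,B_{-i})\le\Bigl(4C_0\sqrt{d^*/(n\eps)}+e^{-L}\Bigr)\eps\le\delta\eps.\qedhere
\]
\end{proof}

\subsection{Shrinking the budget}

The next lemma lowers the budget and the tolerance $\delta$ in exchange for a higher level.
Its important feature is that the new budget may be far below $d^*/\eps$.

\begin{lemma}[Budget reduction]\label{lem:down}
Let $(Z,\A)$ be $(n,L,\delta)$-predictable.
Suppose that positive integers $n',K,J$ and reals $L'$ and $0<\delta'\le1$ satisfy
\begin{equation}\label{eq:cond}
 Kn'\eps\ge\Bigl(\frac{18C_0}{\delta'}\Bigr)^2d^*,\qquad
 2^J\ge\frac{18K}{\delta'},\qquad
 L'\ge\frac{18K(L+J)}{\delta'} .
\end{equation}
Then we can adjoin at most $Jn$ pieces to $Z$ and trim $\A$ by $2\delta\eps$ so that the new pair is $(n',L',\delta')$-predictable.
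\end{lemma}

\begin{proof}
\emph{A random refinement.}
For $\mathbf f=(f_1,\ldots,f_{n-1})\in\F^{n-1}$, write $A_{\mathbf f}=(A_{f_1},\ldots,A_{f_{n-1}})$.
If $f_1,\ldots,f_{n-1},f$ are drawn independently from any one distribution on $\F$, then predictability and symmetry give $\E\,u_L(A_f\mid Z,A_{\mathbf f})\le\delta\eps$.
By the minimax theorem for finite games, there is a distribution $\mu$ on $\F^{n-1}$ such that
\[
 \E_{\mathbf f\sim\mu}\,u_L(A_f\mid Z,A_{\mathbf f})\le\delta\eps\qquad\text{for every }f\in\F .
\]
Let $V_f(\mathbf f)$ be a region attaining the minimum in \eqref{eq:diffuse} for $u_L(A_f\mid Z,A_{\mathbf f})$.
This minimum is at most $\eps$, so $D(V_f(\mathbf f))\le e^L\eps$ for every $\mathbf f$.
Also $\E_{\mathbf f\sim\mu}D(A_f\setminus V_f(\mathbf f))\le\delta\eps$.
Define $\A'$ by
\[
 A'_f=\bigl\{x\in A_f:\Pr\nolimits_{\mathbf f\sim\mu}[x\in V_f(\mathbf f)]\ge1/2\bigr\}.
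\]
Markov's inequality gives $D(A_f\setminus A'_f)\le2\delta\eps$.

For $\omega=(\mathbf f^1,\ldots,\mathbf f^J)\sim\mu^J$, put
\[
 Z^\omega=(Z,A_{\mathbf f^1},\ldots,A_{\mathbf f^J}),\qquad V_f^\omega=V_f(\mathbf f^1)\cup\cdots\cup V_f(\mathbf f^J).
\]
Then $V_f^\omega$ is a $Z^\omega$-region, and
\begin{equation}\label{eq:regions}
 D(V_f^\omega)\le Je^L\eps,\qquad \Pr\nolimits_\omega[x\notin V_f^\omega]\le2^{-J}\quad\text{for every }x\in A'_f .
\end{equation}
We claim that $(Z^\omega,\A')$ is $(n',L',\delta')$-predictable for some $\omega$.

\emph{Independent counterexamples.}
Suppose not.
For each $\omega$, fix a list of $n'$ pieces of $\A'$ that violates predictability, and for each piece fix a function $f$ whose set $A'_f$ contains it.
Draw $\omega_1,\ldots,\omega_K$ independently from $\mu^J$.
Let $Z^j=Z^{\omega_j}$, and let $B_{j,i}\subseteq A'_{f_{j,i}}$, for $i\in[n']$, be the list fixed for $\omega_j$.
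Then
\begin{equation}\label{eq:hard}
 \delta'Kn'\eps<\sum_{j,i}u_{L'}(B_{j,i}\mid Z^j,B_{j,-i}).
\end{equation}
Hold $\omega_1,\ldots,\omega_K$ fixed for now.
As side information for list $k$, take the parts of the other lists that $Z^k$ localizes:
\[
 W_k=\bigl(B_{j,i}\cap V^{\omega_k}_{f_{j,i}}\bigr)_{j\ne k,\ i\in[n']},\qquad Y_k=(Z^k,W_k).
\]
Each coordinate of $W_k$ is a set of mass at most $\eps$ inside a $Z^k$-region of mass at most $Je^L\eps$.
Apply Fact~\ref{fact:ent}(i), at level $L+\ln J$, on the cells of that region.
It bounds the conditional entropy of the coordinate by $(L+\ln J+1)\eps\le(L+J)\eps$.
Hence
\begin{equation}\label{eq:cheap}
 H(W_k\mid Z^k)\le Kn'(L+J)\eps .
\end{equation}

\emph{Adding the counterexamples.}
By \eqref{eq:cond}, $L'\ge4(J+1)$.
For every $R\subseteq[n']$, monotonicity and Lemma~\ref{lem:side} with $\ell=J$ give
\begin{align*}
 u_{L'}(B_{j,i}\mid Z^j,B_{j,-i})
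 &\le u_{L'}(B_{j,i}\mid Z^j,B_{j,R\setminus i})\\
 &\le u_J(B_{j,i}\mid Y_j,B_{j,R\setminus i})+e^{-J}\eps+\frac4{L'}I(B_{j,i};W_j\mid Z^j,B_{j,R\setminus i}).
\end{align*}
Sum over $(j,i)$ and average over $R=R_\rho$.
Then integrate over $\rho\in(0,1)$ against the probability density $6\rho(1-\rho)$, which is at most $3/2$.
Lemma~\ref{lem:walk} bounds the diffuse masses on the right, and Fact~\ref{fact:ent}(iii) bounds the information terms.
Together with \eqref{eq:hard}, this yields
\begin{equation}\label{eq:combined}
 \delta'Kn'\eps<6C_0\sqrt{d^*Kn'\eps}+\frac52Kn'e^{-J}\eps
 +3\sum_{j,i}\sum_{k\ne j}\err_{Y_k}(B_{j,i})+\frac6{L'}\sum_jH(W_j\mid Z^j).
\end{equation}

Now average over $\omega_1,\ldots,\omega_K$.
For $k\ne j$, predicting $B_{j,i}$ by the corresponding coordinate of $W_k$ gives $\err_{Y_k}(B_{j,i})\le D(B_{j,i}\setminus V^{\omega_k}_{f_{j,i}})$.
The pair $(B_{j,i},f_{j,i})$ depends only on $\omega_j$, which is independent of $\omega_k$.
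By \eqref{eq:regions}, this error has expectation at most $2^{-J}\eps$.
Substituting this and \eqref{eq:cheap} into \eqref{eq:combined}, and dividing by $Kn'\eps$, we obtain
\[
 \delta'<6C_0\sqrt{\frac{d^*}{Kn'\eps}}+6K2^{-J}+\frac{6K(L+J)}{L'},
\]
where we used $\frac52e^{-J}\le3K2^{-J}$.
By \eqref{eq:cond}, each of the three terms is at most $\delta'/3$.
This contradiction proves the claim.
\end{proof}

\subsection{Shrinking the regions}

Predictability at level $L$ lets us improve any localization whose exponent is well above $L$.

\begin{lemma}[Region reduction]\label{lem:up}
Let $(Z,\A)$ be $(n,L,\delta)$-predictable and $\Lambda$-localized, where $2\le L\le\delta\Lambda$.
Then we can adjoin at most $n$ pieces to $Z$ and trim $\A$ by $6\delta\eps$ so that the new pair is $(\Lambda/2)$-localized.
\end{lemma}

\begin{proof}
Among lists $B_1,\ldots,B_{n-1}$ of sets from $\{A_f:f\in\F\}$, choose one maximizing $H(B_1,\ldots,B_{n-1}\mid Z)$.
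Let $Z'=(Z,B_1,\ldots,B_{n-1})$.
Fix $f\in\F$ and put $B_n=A_f$.
For each $i\in[n]$, maximality gives $H(B_{-i}\mid Z)\le H(B_{-n}\mid Z)$.
Subtracting both sides from $H(B_{[n]}\mid Z)$ shows that
\[
 H(A_f\mid Z')\le H(B_i\mid Z,B_{-i}).
\]

Let $p=\Pr[B_i\mid Z,B_{-i}]$.
By localization, $p$ vanishes outside a set of mass at most $e^\Lambda\eps$.
From Fact~\ref{fact:ent}(i), we use $h(p)\le(L+1)p$ where $p>e^{-L}$, and $h(p)\le\Lambda p+e^{-\Lambda}$ where $0<p\le e^{-L}$.
Taking expectations gives
\[
 H(B_i\mid Z,B_{-i})\le(L+1)\eps+\Lambda\,u_L(B_i\mid Z,B_{-i})+\eps .
\]
Averaging over $i$ and using predictability, we get
\[
 H(A_f\mid Z')\le(L+2+\delta\Lambda)\eps\le3\delta\Lambda\eps .
\]

Finally, let $p'=\Pr[A_f\mid Z']$ and $V_f=\{p'\ge e^{-\Lambda/2}\}$.
This $Z'$-region has mass at most $e^{\Lambda/2}\eps$.
Outside it, $h(p')\ge p'\ln(1/p')\ge p'\Lambda/2$.
Hence $D(A_f\setminus V_f)\le(2/\Lambda)H(A_f\mid Z')\le6\delta\eps$.
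Replace each $A_f$ by $A_f\cap V_f$.
\end{proof}

\subsection{The two-pass construction}

The first pass goes up through the levels and prepares a smaller budget at each one.
The second pass comes back down and spends these budgets on shrinking the regions.

\begin{proposition}[Localizing all error sets]\label{prop:localize}
There is an absolute constant $\kappa$ and a refinement $Z_1$, obtained by adjoining $O(d^*/\eps)$ pieces to $Z_0$, such that every $f\in\F$ has a $Z_1$-region $V_f$ with
\[
 D(V_f)\le\kappa\eps,\qquad D(E_f\setminus V_f)\le\eps/32 .
\]
\end{proposition}

\begin{proof}
Let $m$ be the least integer with $2^m\eps\ge(18\cdot2^{20}C_0)^2d^*$.
Then $2^m=O(d^*/\eps)$ and $2^m\ge1/\eps$.
For $0\le s\le m$, define
\[
 n_s=2^{m-s},\qquad\delta_s=2^{-20-s},\qquad
 L_0=25,\quad L_s=2^{4s+27}L_{s-1}\ \ (s\ge1),\qquad\Lambda_s=L_s/\delta_s .
\]
Start from $Z=Z_0$ and $A_f=E_f$.
This pair is $(n_0,L_0,\delta_0)$-predictable by Lemma~\ref{lem:base}.

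\emph{First pass.}
For $s=1,\ldots,m$, apply Lemma~\ref{lem:down} with $K=8^s$ and $J=4s+25$ to pass from $(n_{s-1},L_{s-1},\delta_{s-1})$ to $(n_s,L_s,\delta_s)$.
The first condition in \eqref{eq:cond} holds because $Kn_s=4^s2^m$.
The second holds because $18K/\delta_s=18\cdot2^{4s+20}\le2^J$.
For the third, $J\le3L_{s-1}$, and so
\[
 18K(L_{s-1}+J)/\delta_s\le2^{4s+25}\cdot4L_{s-1}=L_s .
\]
Predictability survives later adjoining and trimming.
From now on, the pair is therefore $(n_s,L_s,\delta_s)$-predictable for all $0\le s\le m$ simultaneously.

\emph{Second pass.}
Since $\Lambda_m\ge m\ge\ln(1/\eps)$, the region $\X$ shows that the pair is $\Lambda_m$-localized.
For $s=m,\ldots,1$, apply Lemma~\ref{lem:up} a total of $4s+28$ times with parameters $(n_{s-1},L_{s-1},\delta_{s-1})$.
As $\Lambda_s=2^{4s+28}\Lambda_{s-1}$, this lowers the exponent from $\Lambda_s$ to $\Lambda_{s-1}$.
Each application has $\Lambda\ge\Lambda_{s-1}=L_{s-1}/\delta_{s-1}$, as the lemma requires.
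The final pair $(Z_1,\A)$ is $\Lambda_0$-localized.
Let $V_f\supseteq A_f$ be its regions, and put $\kappa=e^{\Lambda_0}$.

\emph{Accounting.}
The number of pieces adjoined in the two passes is at most
\[
 \sum_{s=1}^m(8s+53)\,n_{s-1}\le138\cdot2^m=O(d^*/\eps).
\]
The mass removed from each $E_f$ is at most
\[
 \sum_{s=1}^m\bigl(2+6(4s+28)\bigr)\delta_{s-1}\eps\le218\cdot2^{-19}\eps<\eps/32.\qedhere
\]
\end{proof}

\subsection{From regions to selected functions}

Inside regions of mass $O(\eps)$, greedy selection loses no logarithm.

\begin{lemma}[Greedy selection inside regions]\label{lem:finish}
There is a list $W$ of $O(d^*/\eps)$ pieces such that $\err_{(Z_0,W)}(f)\le\eps/16$ for all $f\in\F$.
\end{lemma}

\begin{proof}
Take $Z_1$ and $V_f$ from Proposition~\ref{prop:localize}, and put $B_f=E_f\cap V_f$.
Starting from $Z=Z_1$, adjoin $B_f$ to $Z$ whenever $\err_Z(B_f)>\eps/32$.
Suppose that $B_{f_1},\ldots,B_{f_t}$ have been adjoined.
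The chain rule and Fact~\ref{fact:ent}(i) give
\[
 t\eps/32\le H(B_{f_1},\ldots,B_{f_t}\mid Z_1).
\]
Consider a cell of $Z_1$ that lies in $V_{f_i}$ for exactly $N$ indices $i$.
On this cell, $B_{f_i}$ agrees with $E_{f_i}$ for those indices and is empty for the others.
By \eqref{eq:cellvc} and Fact~\ref{fact:vc}(i), at most $(e(1+N/d^*))^{d^*}$ patterns occur there.
The cell of a random input has $\E N\le\kappa\eps t$, so Jensen's inequality gives
\[
 t\eps/32\le d^*\bigl(1+\ln(1+\kappa\eps t/d^*)\bigr).
\]
Thus $y=\eps t/d^*$ satisfies $y\le32(1+\ln(1+\kappa y))$, which bounds $y$ by an absolute constant.
The process therefore stops after $O(d^*/\eps)$ steps.
At that point, every $f$ satisfies
\[
 \err_Z(f)=\err_Z(E_f)\le\err_Z(B_f)+D(E_f\setminus V_f)\le\eps/16 .
\]
Let $W$ list all the pieces adjoined to $Z_0$, including those in $Z_1$.
\end{proof}

It remains to get rid of the pieces.
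Once the error sets containing them are known, the pieces have little entropy left, and this remaining entropy serves as a potential.

\begin{lemma}[Replacing pieces by functions]\label{lem:replace}
Let $W=(B_1,\ldots,B_T)$ be a list of pieces with $\err_{(Z_0,W)}(f)\le\eps/16$ for all $f\in\F$.
Then some list $\mathbf g$ of at most $17T$ members of $\F$ has $\err_{(Z_0,\mathbf g)}(f)\le\eps/4$ for all $f\in\F$.
\end{lemma}

\begin{proof}
Choose $f_i$ with $B_i\subseteq E_{f_i}$, and start from $G=(Z_0,f_1,\ldots,f_T)$.
Each $E_{f_i}$ is a $G$-region, so
\[
 H(W\mid G)\le\sum_{i=1}^TD(E_{f_i})\ln2\le T\eps .
\]
While some $f$ has $\err_G(f)>\eps/4$, adjoin it to $G$.
This lowers $H(W\mid G)$ by $I(f;W\mid G)$.
That information is the relative entropy of the law of $(G,W,f)$ with respect to the law in which $W$ and $f$ are drawn independently given $G$.

Consider the event that the majority decoder for $f$ from $(Z_0,W)$ disagrees with the label.
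Under the first law it has probability $a\le\eps/16$.
Under the second it has probability $b\ge\err_G(f)>\eps/4$, since the decoder is then a randomized predictor from $G$ alone.
Data processing and Fact~\ref{fact:ent}(ii) give
\[
 I(f;W\mid G)\ge\kl(a\|b)\ge b/2-a\ge\eps/16 .
\]
Entropy is nonnegative, so at most $16T$ further functions are adjoined.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halve}]
Lemmas~\ref{lem:finish} and~\ref{lem:replace} reach error $\eps/4$ in the finite problem using $O(d^*/\eps)$ functions.
By the reduction in Section~\ref{sec:setting}, the same functions give error $\eps/2$ on the original class.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may take $C_1$ to be a positive integer.
The empty list has error at most $1/2$.
For $k=1,2,\ldots$, apply Theorem~\ref{thm:halve} with $\eps=2^{-k}$, letting $Z_0$ record the labels of all functions chosen so far.
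Pad the resulting block to exactly $C_1d^*2^k$ functions and append it to the sequence.
The first $k-1$ blocks contain fewer than $C_1d^*2^k$ functions and give error at most $2^{-k}$.

If $t\ge2C_1d^*$, take the largest $k$ with $C_1d^*2^k\le t$.
The first $t$ functions then have error at most $2^{-k}<2C_1d^*/t$.
For smaller $t$ the bound $2C_1d^*/t$ exceeds one.
This proves the first assertion with $C=2C_1$.

For $t=\lceil Cd^*/\eps\rceil$, we have $1+t/d^*\le(C+2)/\eps$.
By Fact~\ref{fact:vc}(i), the first $t$ functions realize at most $(e(C+2)/\eps)^{d^*}$ patterns.
Encode an input by the index of its pattern and decode by majority.
The length is at most $d^*\log(1/\eps)+d^*\log(e(C+2))+1$.
\end{proof}

\section{Lower bounds}

\subsection{Known worst-case lower bounds}

\citet{hu2026} study the thresholds $\1\{x_j\le a\}$, for $j\in[r]$ and $a\in[N-1]$, under the uniform distribution on $[N]^r$.
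For $N\ge2$ this class has dual VC dimension $r$.
For all sufficiently small $\eps$, their Theorem C.8 shows that $N=\lfloor1/(4\eps)\rfloor$ forces $\Omega(r/\eps)$ selected functions.
Their Theorem 4.4 and the discussion after it show that $N=\lfloor1/(20\eps)\rfloor$ forces $r\log(1/\eps)-8r$ bits, even when the encoder and decoder share random coins.
Combining these results with Theorem~\ref{thm:main} determines both worst-case quantities.

\begin{corollary}[Worst-case complexity]
There is an absolute $\eps_0>0$ such that, for all $d^*\ge1$ and $0<\eps\le\eps_0$,
\[
 \sup_{\F,D}\sel_\eps(\F,D)=\Theta\Bigl(\frac{d^*}{\eps}\Bigr),\qquad
 \Bigl|\sup_{\F,D}\CC(\F,D,\eps)-d^*\log\frac1\eps\Bigr|=O(d^*),
\]
where $\F$ ranges over classes of dual VC dimension $d^*$.
\end{corollary}

\subsection{Greedy selection can lose the logarithm}

The entropy-greedy algorithm of \citet{hu2026} keeps appending an arbitrary function whose majority error exceeds $\eps$.
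A family of dyadic rectangles shows that their analysis of it is tight.

\begin{proposition}[Lower bound for greedy selection]\label{prop:greedy}
Let $r,k\ge1$ be integers and let $\eps=2^{-k-1}$.
There are a class of dual VC dimension at most $2r$ and a distribution on which some execution of the entropy-greedy algorithm selects
\[
 \frac{r}{4\eps}\log\frac1{2\eps}
\]
functions.
In this execution, each function has the largest majority error in the class at the moment it is selected.
\end{proposition}

\begin{proof}
First take $r=1$.
Let $(a,b)$ be uniform on $\{0,1\}^k\times\{0,1\}^k$.
For each \emph{depth} $j\in[k]$ and strings $\alpha\in\{0,1\}^{j-1}$ and $\beta\in\{0,1\}^{k-j}$, include the function
\[
 f_{j,\alpha,\beta}(a,b)=\1\{(a_1,\ldots,a_{j-1})=\alpha,\ a_j=0,\ (b_1,\ldots,b_{k-j})=\beta\}.
\]
There are $k2^{k-1}$ functions, and each has a support of mass $2^{-k}$.

Suppose three distinct functions all equal one at some point.
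Supports of equal depth are disjoint, so their depths are $j_1<j_2<j_3$.
Every bit constrained by the second function is constrained to the same value by the first or the third.
The pattern $(1,0,1)$ therefore never occurs, and the dual VC dimension is at most two.

Present the functions in order of increasing depth.
Flipping $a_j$ maps the support of $f_{j,\alpha,\beta}$ bijectively onto a set where that function is zero.
On these points the flip changes no earlier function: those of smaller depth ignore $a_j$, and the others of depth $j$ vanish both before and after it.
So zero is a majority label of $f_{j,\alpha,\beta}$ on every current cell, and its error is $2^{-k}>\eps$.
No function in the class can have a larger error.
Hence every function is selected.

For general $r$, take $r$ independent copies of $(a,b)$, each with its own copy of the class.
A shattered list has at most two functions from each copy, and the flip leaves the functions of other copies unchanged.
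All $rk2^{k-1}$ functions are selected, which is the stated number.
\end{proof}

\section{Extensions and implications}\label{sec:ext}

The last step in the proof of Theorem~\ref{thm:main} only counts patterns.
If $G^*_\F(t)$ is the largest number of patterns realized by $t$ members of $\F$, then
\[
 \CC(\F,D,\eps)\le\bigl\lceil\log G^*_\F(\lceil Cd^*/\eps\rceil)\bigr\rceil .
\]
For example, under any distribution on the plane there are $O(1/\eps)$ half-planes whose $O(1/\eps^2)$ cells approximate every half-plane to within $\eps$.

For a class $\F$ of measurable functions $\X\to[0,1]$, let $d^*_{\mathrm P}$ be the dual VC dimension of the threshold tests $\1\{f\ge\theta\}$, with $f\in\F$ and $\theta\in[0,1]$.
This is the pseudo-dimension of the dual class, and we assume $1\le d^*_{\mathrm P}<\infty$.
Following \citet[Theorem E.2]{hu2026}, apply Theorem~\ref{thm:main} to these tests and decode $f$ by its conditional median $\widehat f$ on each cell.
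For every $\theta$, the function $\1\{\widehat f\ge\theta\}$ is a majority decoder for $\1\{f\ge\theta\}$.
Hence
\[
 \E|f-\widehat f|=\int_0^1\Pr\bigl[\1\{f\ge\theta\}\ne\1\{\widehat f\ge\theta\}\bigr]\,d\theta\le\eps .
\]
So $O(d^*_{\mathrm P}/\eps)$ threshold tests and $d^*_{\mathrm P}\log(1/\eps)+O(d^*_{\mathrm P})$ bits suffice under absolute loss.

\section{Discussion}

A random list of $t$ functions can predict any one task with expected error $O(d^*/t)$.
Theorem~\ref{thm:main} shows that fixing the list and requiring this accuracy for all tasks costs only a constant factor.

The construction is considerably less practical than greedy selection.
Its constant is large, and we made no attempt to optimize it.
It also uses minimax distributions and exact entropy maximization, with full knowledge of $D$.
Two questions follow.
First, can a list of $O(d^*/\eps)$ functions be found in polynomial time when $\X$, $\F$, and $D$ are given explicitly?
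Second, can such a list and its decoders be learned from a number of samples polynomial in $1/\eps$ and the two VC dimensions?
A positive answer to the second would also settle the sample-complexity question of \citet{hu2026}, which we do not address.

\section*{AI Disclosure}
This paper, including its proofs, was written by Claude, an AI model developed by Anthropic.

\begin{thebibliography}{99}

\bibitem[Ashikhmin et~al.(2004)]{akt2004}
A.~Ashikhmin, G.~Kramer, and S.~ten Brink.
Extrinsic information transfer functions: model and erasure channel properties.
\emph{IEEE Transactions on Information Theory}, 50(11):2657--2673, 2004.

\bibitem[Assouad(1983)]{assouad1983}
P.~Assouad.
Densit\'e et dimension.
\emph{Annales de l'Institut Fourier}, 33(3):233--282, 1983.

\bibitem[Chazelle and Welzl(1989)]{cw1989}
B.~Chazelle and E.~Welzl.
Quasi-optimal range searching in spaces of finite VC-dimension.
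\emph{Discrete \& Computational Geometry}, 4:467--489, 1989.

\bibitem[Cover and Thomas(2006)]{ct2006}
T.~M. Cover and J.~A. Thomas.
\emph{Elements of Information Theory}. Wiley, second edition, 2006.

\bibitem[Devroye and Lugosi(2001)]{dl2001}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Hanneke and Shaeiri(2026)]{hs2026}
S.~Hanneke and A.~Shaeiri.
Adversarially robust PAC learning with optimal VC rates.
arXiv:2609.24260, 2026.

\bibitem[Haussler(1995)]{haussler1995}
D.~Haussler.
Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension.
\emph{Journal of Combinatorial Theory, Series A}, 69(2):217--232, 1995.

\bibitem[Haussler et~al.(1994)]{hlw1994}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 115(2):248--292, 1994.

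\bibitem[Hu et~al.(2026)]{hu2026}
L.~Hu, A.~Jayant, P.~Li, P.~Okoroafor, and A.~Shetty.
Communication complexity of universal features.
arXiv:2610.27402, 2026.

\bibitem[Jiang et~al.(2020)]{jmw2020}
Z.~Jiang, K.~Munagala, and K.~Wang.
Approximately stable committee selection.
In \emph{Proceedings of STOC}, 2020. arXiv:1910.14008.

\bibitem[Molinaro et~al.(2015)]{mwy2015}
M.~Molinaro, D.~P. Woodruff, and G.~Yaroslavtsev.
Amplification of one-way information complexity via codes and noise sensitivity.
In \emph{Proceedings of ICALP}, 2015.

\bibitem[Sauer(1972)]{sauer1972}
N.~Sauer.
On the density of families of sets.
\emph{Journal of Combinatorial Theory, Series A}, 13(1):145--147, 1972.

\bibitem[Shelah(1972)]{shelah1972}
S.~Shelah.
A combinatorial problem; stability and order for models and theories in infinitary languages.
\emph{Pacific Journal of Mathematics}, 41(1):247--261, 1972.

\end{thebibliography}
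\end{document}
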